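# Probabilistic Surface Optimization on Singular Data: Implicit Bias and the Loss of Normalization

Claude

*Autonomous unpublished manuscript*

## Abstract

Noise contrastive estimation (NCE), and the wider family of Probabilistic Surface Optimization (PSO), train an unnormalized log-density by pushing it up at data and down at noise. The forces balance at the true log-density, so the model is expected to integrate to one. A finite training set has no density, and neither does a distribution on a manifold. We determine what gradient flow with a smooth kernel learns from such data.

The surface diverges at an explicit rate. Its direction converges to the solution of a convex problem that minimizes the volume of its peaks. A bounded correction to this direction recovers the distribution on the manifold, but with the wrong mass. In codimension $k$, the mass is multiplied by $(1-\beta)^{k/2}$ if the up magnitude decays like $e^{-\beta s}$ with $\beta<1$. For NCE the factor is $\Gamma(k/2+1)h^{-k/2}$, where $h\to\infty$ is the height of the surface. These factors depend on neither the kernel nor the data, and on finite datasets they also hold for deep homogeneous networks with weight decay. Finally, when $\beta n>2$ in dimension $n$, the model can collapse onto a point that carries no data. Five training points and a Gaussian kernel suffice.

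## 1 Introduction

An unnormalized model can use any function as a log-density, at the price of an unknown normalizing constant. Contrastive methods avoid this constant by comparing data with noise. Kopitkov and Indelman (2019) organized these methods into one family, PSO, in which the model is a surface under two opposing forces. The forces cancel when the surface equals the log-density of the data. This *balance state* is the reason to expect a normalized model without any constraint on its integral. Within the family, those authors recommend instances with bounded force magnitudes, such as NCE and their PSO-LDE.

The argument requires the data to have a density. In actual training, a finite sample is reused against fresh noise. Even the population is often believed to lie on a manifold. In both cases no balance state exists and the surface grows forever. Kopitkov and Indelman discuss this as the infinite height problem and bound the resulting spikes from below. They leave open how the model kernel and the magnitudes determine the solution.

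We answer this question for singular data and smooth kernels. Our results are the following.

(a) We identify the implicit bias of gradient flow. There is no margin between data and noise, and a minimal-volume principle takes the place of the maximal margin.

(b) We show that the surface learns the density along the data manifold, up to a universal factor that is smaller than one.

(c) We prove the same law on finite datasets for deep homogeneous networks with weight decay.

(d) We find a sharp dimension threshold above which the model can collapse onto a point away from the data. For bounded magnitudes, this happens already in three dimensions.

(e) We show that cutting the trained surface at a suitable height removes the collapse.

Section 2 reviews earlier work and Section 3 fixes the setting. Section 4 treats the direction of the surface, Section 5 its mass, and Section 6 the collapse. Section 7 concludes. All proofs are in the appendices.

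## 2 Related work

### 2.1 Contrastive Estimation and Self-Normalization

NCE is due to Gutmann and Hyvärinen (2012), and Pihlaja et al. (2010) introduced a family of related losses. For well-specified models, the logistic loss has the smallest asymptotic variance in this family (Uehara et al., 2018). Finite-sample bounds are given by Ryu et al. (2024) and, for the normalizing constant, by Micaletto (2026). Liu et al. (2022) and Lee et al. (2023) quantify the harm done by a small overlap between data and noise. In all these works the data has a density.

Mnih and Teh (2012) observed that NCE language models normalize themselves, and Goldberger and Melamud (2018) explained this through closeness to the true probabilities. Our results concern a regime in which no such target exists.

### 2.2 Data on Manifolds

Arjovsky and Bottou (2017) showed that the optimal critic saturates when the supports are singular. Franceschi et al. (2022) studied kernel critics at finite training times. Loaiza-Ganem et al. (2022) showed that the likelihood can diverge along models that learn the manifold with an arbitrary distribution on it. Their result concerns the loss, and does not say which models gradient descent selects. Yang and E (2021) analyzed memorization by kernel models trained with maximum likelihood. To our knowledge, the long-time limit of NCE on singular data was not known.

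### 2.3 Implicit Bias

On separable finite samples, logistic regression converges in direction to the maximal margin classifier, with logarithmic norm growth (Soudry et al., 2018). Ji et al. (2020) relate gradient descent to the regularization path for general convex losses in finite dimension. Here the noise touches every data point, the margin is zero, and the norm grows polynomially.

Our proofs borrow three classical ideas. They are Laplace's method near a manifold (Hwang, 1980), variational convergence of convex flows (Attouch, 1984), and averaging over scales in the spirit of the monotonicity trick of Struwe (1988).

## 3 Probabilistic Surface Optimization on Singular Data

### 3.1 Formulation

Let $\mathcal X\subset\mathbb R^n$ be compact and convex with volume one, and let the noise be uniform on it. Let $S\subset\operatorname{int}\mathcal X$ be a compact smooth manifold without boundary, of codimension $k\ge1$. The data distribution is $\mathbb P^U=p\,dS$, with $p$ positive and continuous. The case $k=n$ is a finite dataset, and then $dS$ is counting measure.

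Let $g$ be the model kernel and $H$ its reproducing kernel Hilbert space. From any $f_0\in H$, the surface evolves by
$$\partial_tf_t=\int_S g(\cdot,x)M^U(f_t(x))\,p\,dS-\int_{\mathcal X}g(\cdot,X)M^D(f_t(X))\,dX. \tag{1}$$
The learned density is $e^{f_t}$, and its total integral is $Z_t=\int_{\mathcal X}e^{f_t}$.

**Assumption 1 (Magnitudes).** The magnitudes are positive and satisfy $M^D(s)=e^sM^U(s)$. The function $M^U$ is nonincreasing and $M^D$ is nondecreasing. For some $\beta\in(0,1]$ and $c>0$, we have $M^U(s)\sim e^{-\beta s}$ as $s\to\infty$ and $M^D(s)=O(e^{cs})$ as $s\to-\infty$.

PSO-LDE has $M^U(s)=(1+e^{\alpha s})^{-1/\alpha}$, and NCE is the case $\alpha=1$. These instances and PSO-MAX all have $\beta=1$. The exponential loss has $M^U(s)=e^{-s/2}$ and $\beta=1/2$.

**Assumption 2 (Kernel).**

1. $H$ embeds continuously in $C^3(\mathcal X)$.
2. Some $\varphi_0\in H$ vanishes on $S$ and satisfies $\varphi_0\le-\operatorname{dist}(\cdot,S)^2$.
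3. The restrictions of $H$ to $S$ are dense in $C(S)$, and some $\chi\in H$ equals $1$ on $S$.

Matérn kernels of Sobolev order above $n/2+3$ satisfy this for every $S$. Gaussian kernels satisfy it for every finite $S$. After adding a constant, they also satisfy it for manifolds cut out by polynomials with independent gradients.

Put $\ell_U(s)=\int_s^\infty M^U$ and $\ell_D(s)=\int_{-\infty}^sM^D$. Then Eq. (1) is the gradient flow in $H$ of
$$L(f)=\int_S\ell_U(f)\,p\,dS+\int_{\mathcal X}\ell_D(f)\,dX .$$
This functional is positive and convex, with a locally Lipschitz gradient. The flow therefore exists for all time, and $\|\partial_tf_t\|$ is nonincreasing.

### 3.2 Scales

The down loss of a parabolic peak of height $s$ is proportional to
$$\Lambda(s)=(2\pi)^{-k/2}\int_{\mathbb R^k}\ell_D(s-|y|^2/2)\,dy .$$
For a large curvature scale $\rho$, define a mass factor, a height and a loss scale:
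$$\kappa=\begin{cases}(1-\beta)^{k/2},&\beta<1,\\ \Gamma(\frac k2+1)\,(\frac k2\log\rho)^{-k/2},&\beta=1,\end{cases}\qquad h=\log(\kappa\rho^{k/2}),\qquad a=\frac{\Lambda(h)}{\beta\rho^{k/2}} .$$
Let $\rho_t$ solve $\rho\dot\rho=a(\rho)$ from any large initial value. Along the flow, $\kappa$, $h$ and $a$ are evaluated at $\rho_t$. For $\beta<1$ we have $\rho_t\asymp t^{2/(4+\beta k)}$. For $\beta=1$ we have $\rho_t^{4+k}\asymp t^2(\log t)^{2+k}$ and $h\sim\frac{k}{k+4}\log t$.

## 4 Implicit Bias of PSO

Let $\mathcal C$ be the cone of functions $\varphi\in H$ with $\varphi\le0$ on $\mathcal X$ and $\varphi=0$ on $S$. For $x\in S$, let $A_\varphi(x)$ be minus the Hessian of $\varphi$ on the normal space at $x$. Define
$$v_\varphi=\det(A_\varphi/2\pi)^{-1/2}\in(0,\infty],\qquad J(\varphi)=\int_Sp^{1-\beta}v_\varphi^{\beta}\,dS .$$
Thus $v_\varphi(x)$ is the Gaussian volume of the peak across $S$ at $x$. The functional $J$ is convex and weakly lower semicontinuous on $\mathcal C$, and $J(\varphi_0)<\infty$. Hence
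$$E(\varphi)=J(\varphi)+\tfrac12\|\varphi\|^2$$
has a unique minimizer $\varphi^*$ in $\mathcal C$. We write $v^*=v_{\varphi^*}$.

**Theorem 1 (Minimal-Volume Surface).** *Under Assumptions 1 and 2,*
$$\frac{f_t}{\rho_t}\to\varphi^*\quad\text{and}\quad\frac{\rho_t}{a}\,\partial_tf_t\to\varphi^*\quad\text{in }H,\qquad\frac{L(f_t)}{a}\to J(\varphi^*).$$

The proof is in Appendix A. For $\beta=1$, the functional $J$ is the total volume of the peaks. The limiting direction then depends only on the kernel and the support. It forgets both the density $p$ and the PSO-LDE parameter $\alpha$.

## 5 Mass of the Learned Density

### 5.1 The Mass Law

The density is stored in a bounded correction to the surface. Choose radii $r_t\to0$ with $r_t\sqrt{\rho_t}\to\infty$, and project the model onto the manifold:
$$\hat p_t(x)=\int_{y\perp T_xS,\ |y|\le r_t}e^{f_t(x+y)}\,dy .$$

**Theorem 2 (Mass Law).** *Under Assumptions 1 and 2, in measure on $S$,*
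$$f_t-h\to\log(p/v^*)\qquad\text{and}\qquad\hat p_t/\kappa\to p .$$
*If $\beta<1$ or $S$ is finite, the limits hold as $t\to\infty$. Otherwise they hold along a set of times of logarithmic density one.*

The proof is in Appendix B. The theorem says that the distribution along the manifold is learned, although data and noise are mutually singular. It also says that the pointwise likelihood $e^{f_t(x)}$ is asymptotically proportional to $p(x)\sqrt{\det A_{\varphi^*}(x)}$. Likelihood comparisons between data points are therefore distorted by the kernel.

The force picture suggests where $\kappa$ comes from. The up force acts only at the summit of a peak, while the down force acts on the whole peak. The down force per unit of model mass is $M^D(s)/e^s=M^U(s)$, which is larger on the flanks. So less than the true mass is enough to balance the data.

For $\beta=1$ the law is delicate, because a bounded error in height changes the loss only by a relative amount of order $1/\log t$.

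### 5.2 Finite Datasets

For a finite dataset we can also control the model away from the data.

**Theorem 3 (Total Integral).** *Let Assumptions 1 and 2 hold with $S$ finite. Suppose that $\partial\mathcal X$ is $C^2$ or that $\beta n<2$. Then $\kappa^{-1}e^{f_t}dX\to\mathbb P^U$ weakly. In particular, $Z_t\sim\kappa$.*

The proof is in Appendix C. Table 1 lists the main cases.

| Method | $\beta$ | Total integral $Z_t$ |
|---|---|---|
| Importance sampling | $0$ | $\to1$ |
| Exponential loss | $1/2$ | $\to2^{-n/2}$ |
| NCE, PSO-LDE, PSO-MAX | $1$ | $\sim\Gamma(\frac n2+1)\left(\frac{n}{n+4}\log t\right)^{-n/2}\to0$ |

*Table 1: Total integral in the setting of Theorem 3.*

**Remark.** The first row, $M^U\equiv1$, lies outside Assumption 1 and is elementary (compare Yang and E, 2021). Here $\|\nabla L(f)\|$ is the kernel distance between $\mathbb P^U$ and $e^fdX$. Convex flows satisfy $\|\nabla L(f_t)\|\le\|\nabla L(f)\|+\|f_0-f\|/t$ for every $f$ (Brezis, 1973, Theorem 3.2). If $H$ is dense in $C(\mathcal X)$, the first term on the right has infimum zero. Hence $e^{f_t}dX\to\mathbb P^U$ for every data distribution.

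### 5.3 Deep Networks

The law does not require a fixed kernel. Consider networks of a fixed depth, with at least one hidden layer and arbitrary widths. The input is $(X,1)$, there are no other biases, and the activation is $z\mapsto\max(z,0)^m$ for an integer $m\ge4$. Let $R(f)$ be the infimum of the sum of squared weights over networks that compute $f$. Let $2/\nu$ be the degree of homogeneity of the network in its weights.

**Theorem 4 (Weight Decay).** *Let Assumption 1 hold with $S$ finite. Let $f_\lambda$ minimize $L+\lambda R$ up to an error $\lambda$, and define a large $\rho$ by $\lambda\rho^\nu=a(\rho)$. Form $\hat p_\lambda$ from $f_\lambda$ as above. Then $\hat p_\lambda(x)/\kappa\to p(x)$ for every $x\in S$ as $\lambda\to0$.*

The proof is in Appendix D.

## 6 Collapse and its Solution

The constraint $\varphi\le0$ may be active at a point that carries no data. Only the down force can enforce it there. If little noise volume is available near that point, the surface must rise high to collect enough force. The corners of a box, the noise domain used by Kopitkov and Indelman, are such points.

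**Theorem 5 (Collapse).** *Let Assumption 1 hold with $\beta n>2$. There are a Gaussian kernel, a cube $\mathcal X$ and five equally weighted points in its interior with the following property. From every $f_0\in H$, the normalized model $Z_t^{-1}e^{f_t}dX$ converges weakly to the point mass at a corner of the cube. Moreover, for large $t$,*
$$Z_t\ge c\,\rho_t^{(\beta n-2)/(2-2\beta)}\quad(\beta<1),\qquad\log Z_t\ge c\,t^{\frac{n-2}{n(n+4)}}\quad(\beta=1).$$

The proof is in Appendix E. By Theorem 3, the threshold $\beta n=2$ is sharp. The training problem is convex and its loss tends to zero, so the loss gives no warning of the collapse.

The collapse disappears if the surface is cut after training. This is an analogue of the *cut_at* function that Kopitkov and Indelman apply during training.

**Theorem 6 (Cut Surface).** *Let Assumptions 1 and 2 hold, and suppose that $S$ is finite or $\beta<1$. For every constant $C_0>\max_S\log(p/v^*)$,*
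$$\kappa^{-1}e^{\min(f_t,\,h+C_0)}\,dX\to\mathbb P^U\quad\text{weakly.}$$

The proof is in Appendix C. After normalization, the cut model thus converges to the singular data distribution. For $\beta<1$, its mass also reveals the codimension of the data.

## 7 Conclusions and Future Work

On singular data, PSO learns the support at leading order and the density in a bounded correction. It does not learn the normalization. The loss of mass is set by the decay of the up magnitude, and it is worst for bounded magnitudes. Those instances are also the first to admit a collapse as the dimension grows.

Several cases are not covered. We use gradient flow with exact noise expectations, and our smoothness assumption excludes ReLU networks and their tangent kernels. For $\beta=1$ on manifolds of positive dimension, we obtain the mass law only at most times and in measure, which does not control the total integral. The critical case $\beta n=2$ and unions of manifolds of different dimensions also remain open.

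## Appendix A. Proof of Theorem 1

### A.1 Lemmata

Throughout, $f$ is a family of functions indexed by $\rho\to\infty$. We put $\tau=\log\rho$ and $\gamma=\beta k/2$. Constants $c,C$ do not depend on $\rho$ or on $x\in S$.

By Assumption 1, $\log M^U$ and $\log M^D$ are 1-Lipschitz. As $s\to\infty$, we have $\ell_U(s)\sim e^{-\beta s}/\beta$. If $\beta<1$, then $\Lambda(s)\sim(1-\beta)^{-1-k/2}e^{(1-\beta)s}$. If $\beta=1$, then $\Lambda'(s)\sim s^{k/2}/\Gamma(k/2+1)$. Therefore, locally uniformly in $u$,
$$\frac{\ell_U(h+u)}a\to(1-\beta)e^{-\beta u},\qquad\frac{\Lambda(h+u)}{\Lambda(h)}\to e^{(1-\beta)u},\qquad\frac{a(e^u\rho)}{a(\rho)}\to e^{-\gamma u}. \tag{2}$$

Put $\varepsilon=\tau^{-b}$ for a fixed $b\ge2$. We take $b=2$ except in Appendix D.

Call $f$ *tame* if $\|f\|_{C^3}\le C\rho$ and, for some fixed $\eta>0$, we have $f\le C\rho^{1-\eta}$ on $\mathcal X$ and $f\ge-C\rho^{1-\eta}$ on $S$. Call $f$ *prepared* if it is a tame function plus $\varepsilon'\rho\varphi_0$, with $\varepsilon/2\le\varepsilon'\le C$.

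**Lemma 7.** *If $\|f\|_{C^3}\le C\rho$ and $L(f)\le C$, then $f$ is tame. The function $\tilde f=f+\varepsilon\rho\varphi_0$ is prepared, has the same values and gradients as $f$ on $S$, and satisfies $L(\tilde f)\le L(f)$.*

*Proof.* If $f$ takes a value $D>0$, then $f\ge D/2$ on a set of volume at least $c(D/\rho)^n$. Since $\ell_D(D/2)\ge cD$, we get $D^{n+1}\le C\rho^n$. The same argument with $\ell_U$ bounds $-f$ on $S$. The remaining claims hold because $\varphi_0$ attains its maximum, zero, on $S$. ∎

**Lemma 8.** *Let $f$ be prepared and $x\in S$. On the normal disc of radius $\varepsilon^2$ at $x$, the function $f$ has a unique maximum, at distance $O(\rho^{-\eta/2}/\varepsilon)$ from $x$. Write $h+w$ for this maximum, $h+u$ for $f(x)$, and $v$ for $v_{f/\rho}(x)$. Then $c\le v\le C\varepsilon^{-k/2}$, and*
$$c|\nabla_\perp f(x)|^2/\rho\le w-u\le C|\nabla_\perp f(x)|^2/(\varepsilon\rho), \tag{3}$$
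$$\frac{L(f)}a=\int_S\frac{p\,\ell_U(h+u)}a\,dS+(1+O(\varepsilon))\,\beta\int_Sv\,\frac{\Lambda(h+w)}{\Lambda(h)}\,dS+O(\varepsilon). \tag{4}$$

*Proof.* Write $f/\rho=\varphi+\varepsilon'\varphi_0$ with $\rho\varphi$ tame, and let $\zeta=\rho^{-\eta}$. For a unit normal $e$ and small $r$ of either sign, $\varphi(x+re)-\varphi(x)\le C\zeta$. Taylor expansion at $r=\pm\zeta^{1/2}$ gives $|\partial_e\varphi(x)|\le C\zeta^{1/2}$. Adding the expansions at $r=\pm\zeta^{1/3}$ gives $\partial_e^2\varphi(x)\le C\zeta^{1/3}$.

Since $A_{\varphi_0}\succeq2I$, the matrix $A=A_{f/\rho}(x)$ satisfies $A\succeq(\varepsilon/2)I$. On the disc, minus the normal Hessian of $f$ therefore lies between $(1\pm C\varepsilon)\rho A$. This gives the maximizer $y_x$, the bounds on $v$, Eq. (3), and
$$f(x+y)=h+w-\tfrac12(1+O(\varepsilon))\,\rho\,(y-y_x)^TA(y-y_x).$$
The function $\ell_D$ is monotone, and the Jacobian of $(x,y)\mapsto x+y$ is $1+O(\varepsilon^2)$. So the disc contributes $(1+O(\varepsilon))\rho^{-k/2}v\Lambda(h+w)$, up to the part of the parabolic integral outside the disc. There the parabola is at most $-c\rho\varepsilon|y|^2$. Outside the union of the discs, $f\le-c\rho\varepsilon^5$. Both remainders are $O(e^{-\sqrt\rho})$. ∎

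**Lemma 9.** *Suppose that $\|f\|_{C^3}\le C\rho$, $L(f)\le Ca$, and $f/\rho\to\varphi$ in $C^2$. Then $\varphi\le0$, $\varphi=0$ on $S$, and $\liminf L(f)/a\ge J(\varphi)$. If $\beta<1$ and $L(f)/a\to J(\varphi)$, then the quantities $u,w$ of $\tilde f$ converge in measure to $\log(p/v_\varphi)$.*

*Proof.* Tameness gives the first two claims. Apply Lemma 8 to $\tilde f$, and put $G=p\,\ell_U(h+u)/a+\beta v\Lambda(h+w)/\Lambda(h)$. Pointwise, $v\to v_\varphi$. Fix $x$ and a subsequence along which $G(x)$ is bounded.

If $\beta<1$, then $u\le w$ stay bounded. By Eq. (2) and the weighted arithmetic–geometric mean inequality, every limit of $G$ has the form
$$(1-\beta)pe^{-\beta u}+\beta v_\varphi e^{(1-\beta)w}\ge p^{1-\beta}v_\varphi^\beta .$$
Equality holds only if $u=w=\log(p/v_\varphi)$.

If $\beta=1$, then $a\asymp he^{-h}$, which forces $w\ge u\ge-O(\log h)$. Hence $\liminf G\ge v_\varphi$.

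Fatou's lemma gives the lower bound. In the equality case, the negative part of $G-p^{1-\beta}v_\varphi^\beta$ tends to zero in $L^1$ by dominated convergence. So does the whole difference, since its integral tends to zero. Passing to almost everywhere convergent subsequences finishes the proof. ∎

**Lemma 10.** *Let $\psi\in\mathcal C$ with $J(\psi)<\infty$, and let $\delta>0$. There is a $C^1$ curve $\psi_\tau$ in $H$ with $\|\psi_\tau'\|\to0$ such that, for large $\tau$, $\|\psi_\tau-\psi\|\le\delta$ and $L(\rho\psi_\tau)/a\le J(\psi)+\delta$.*

*Proof.* Take $\psi_\tau=\psi+\sigma\varphi_0+(h\chi+u_0)/\rho$, with a small $\sigma>0$ and $u_0\in H$. The function $\bar v=v_{\psi+\sigma\varphi_0}\le v_\psi$ is finite and continuous. The family $\rho\psi_\tau$ is prepared. It has $u=u_0$, while $w\to u_0$ and $v\to\bar v$ uniformly. Choose $u_0$ uniformly close to $\log(p/\bar v)$ on $S$, and use Eqs. (2) and (4). ∎

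### A.2 Proof of Theorem

Define $E_\tau(\varphi)=L(\rho\varphi)/a+\frac12\|\varphi\|^2$ and $m(\tau)=\min_HE_\tau$. A bounded sequence in $H$ has a subsequence that converges weakly and in $C^2$. Lemmas 9 and 10 therefore give
$$m(\tau)\to E(\varphi^*),\qquad\text{and}\qquad E_\tau(\varphi)-m(\tau)\to0\ \Rightarrow\ \varphi\to\varphi^*\text{ in }H. \tag{5}$$
The convergence is strong because equality in the lower bounds forces the norms to converge.

Put $\varphi_\tau=f_t/\rho_t$. Since $d\tau/dt=a/\rho^2$, Eq. (1) becomes $\varphi_\tau'=-\nabla E_\tau(\varphi_\tau)$. For any $C^1$ curve $\psi_\tau$, strong convexity gives
$$\tfrac12\tfrac{d}{d\tau}\|\varphi_\tau-\psi_\tau\|^2\le E_\tau(\psi_\tau)-E_\tau(\varphi_\tau)-\tfrac12\|\varphi_\tau-\psi_\tau\|^2+\|\psi_\tau'\|\,\|\varphi_\tau-\psi_\tau\|. \tag{6}$$

*Direction.* Use the curve of Lemma 10 for $\psi=\varphi^*$. By Eq. (5), $\limsup\|\varphi_\tau-\psi_\tau\|^2\le C\delta$. Since $\delta$ is arbitrary, $\varphi_\tau\to\varphi^*$.

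*Loss.* Write $J^*=J(\varphi^*)$. Integrating Eq. (6) shows that the average of $L/a$ over $[\tau-s,\tau]$ has upper limit at most $J^*$. The loss is nonincreasing, so $\limsup L(f_t)/a\le e^{\gamma s}J^*$ by Eq. (2). Let $s\to0$, and use Lemma 9 for the lower bound.

*Velocity.* Put $\xi=(\rho/a)\partial_tf_t=\varphi_\tau+\varphi_\tau'$. Let $t'$ be the time that corresponds to $\tau-s$. Monotonicity of the speed gives $(t-t')\|\partial_tf_t\|^2\le L(f_{t'})-L(f_t)$. Hence
$$\limsup\|\xi\|^2\le J^*(e^{\gamma s}-1)\Big/\int_0^se^{-(2+\gamma)r}dr,$$
which tends to $\gamma J^*$ as $s\to0$.

Convexity gives $L(\rho\psi)/a\ge L(f_t)/a-\langle\xi,\psi-\varphi_\tau\rangle$. Apply it to the curves of Lemma 10 for $(1+\sigma)\varphi^*$, whose $J$-value is $(1+\sigma)^{-\gamma}J^*$. Letting $\delta\to0$ and then $\sigma\downarrow0$ gives $\liminf\langle\xi,\varphi^*\rangle\ge\gamma J^*$. Minimality of $\varphi^*$ among its own multiples gives $\gamma J^*=\|\varphi^*\|^2$. Thus $\|\xi-\varphi^*\|\to0$, and also $\varphi_\tau'\to0$. ∎

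## Appendix B. Proof of Theorem 2

Let $u,w,v$ belong to $\tilde f_t$. It suffices to show that $u,w\to\log(p/v^*)$ in measure.

Indeed, suppose this convergence holds at a point with $v^*(x)<\infty$. By Eq. (3), $\nabla_\perp f_t(x)=o(\sqrt\rho)$. By Theorem 1, uniformly for $|z|\le r_t\sqrt\rho$,
$$f_t(x+z/\sqrt\rho)-h=\log(p/v^*)-(\tfrac12+o(1))\,z^TA_{\varphi^*}z+o(1+|z|). \tag{7}$$
Integration gives $\hat p_t(x)\sim\rho^{-k/2}e^hp(x)=\kappa p(x)$.

For $\beta<1$, the required convergence follows from Theorem 1 and Lemma 9. From now on, $\beta=1$.

### B.1 The Second-Order Term

Put $\omega=\Lambda'(h)/\Lambda(h)$. Then $\omega\asymp1/\tau$, $a\omega\sim e^{-h}$ and $\varepsilon=o(\omega)$. Define the convex functions
$$U_\tau(u)=\frac{\ell_U(h+u)}{a\omega},\qquad W_\tau(w)=\frac{\Lambda(h+w)-\Lambda(h)}{\Lambda'(h)} .$$
Locally uniformly, $U_\tau(u)\to e^{-u}$ and $W_\tau(w)\to w$. Also $W_\tau(w)\ge w$, and $W_\tau(w)$ has the sign of $w$. For prepared $f$, Eq. (4) becomes
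$$\frac{L(f)}a=\int_Sv\,dS+\omega Y+O(\varepsilon),\qquad Y=\int_S\Upsilon\,dS,\qquad\Upsilon=pU_\tau(u)+vW_\tau(w), \tag{8}$$
whenever either side is bounded.

**Lemma 11.** *For prepared $f$,*
$$\Upsilon\ge\tfrac12\big(pU_\tau(u)+v|w|+v|W_\tau(w)|\big)-Cv(1+|\log v|). \tag{9}$$
*Suppose that $v\to v^*$ pointwise and that $v(1+|\log v|)$ converges in $L^1$. Then*
$$\liminf Y\ge Y^*:=\int_Sv^*\big(1+\log(p/v^*)\big)\,dS .$$
*If also $\limsup Y\le Y^*$, then $u,w\to\log(p/v^*)$ in measure.*

*Proof.* For $w\ge0$, Eq. (9) follows from $W_\tau(w)\ge w$. For $w<0$ we have $|W_\tau(w)|\le|w|\le|u|$, so it suffices to show
$$v|u|\le\tfrac14pU_\tau(u)+Cv(1+|\log v|).$$
If $-h\le u<0$, then $U_\tau(u)\ge ce^{|u|}$, and this is Young's inequality. If $u<-h$, then $U_\tau(u)\ge ce^h|u|/h$, while $v\le C\varepsilon^{-k/2}=o(e^h/h)$.

By Eq. (9), $u$ and $w$ stay bounded along any subsequence on which $\Upsilon(x)$ and $v(x)$ do. The limits of $\Upsilon$ have the form $pe^{-u}+v^*w$ with $w\ge u$. This is at least $v^*(1+\log(p/v^*))$, with equality only at $u=w=\log(p/v^*)$. Conclude as in Lemma 9, using the $L^1$-convergent lower bound in Eq. (9). ∎

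### B.2 Finite Datasets

The map that records values and gradients on $S$ has finite-dimensional range. Fix a linear right inverse on this range. It gives $\psi\in H$ with the same values and gradients as $f_t$ on $S$. By tameness and the gradient bound in the proof of Lemma 8, $\|\psi\|=O(\rho^{1-\eta/2})$.

Choose $u_0\in H$ equal to $\log(p/v^*)$ on $S$, and put
$$f^\dagger=\tilde f_t-\psi+h\chi+u_0 . \tag{10}$$
This function is prepared. It has $u^\dagger=u_0$, $w^\dagger\to u_0$ and $v^\dagger=v+O(\rho^{-\eta/2})$. Hence $Y^\dagger\to Y^*$.

We have $\|f^\dagger-f_t\|=O(\varepsilon\rho)$, and Theorem 1 gives $\|\nabla L(f_t)\|=O(a/\rho)$. By convexity, $L(f^\dagger)\ge L(f_t)-O(\varepsilon a)$. Eq. (8) then yields $Y\le Y^\dagger+O(\varepsilon/\omega)$, and Lemma 11 applies.

### B.3 Manifolds

There is now no bounded right inverse. We compare different scales instead, using the fact that shrinking a surface also shrinks its errors in height.

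Call $\varphi$ *good at $\tau$* if $E_\tau(\varphi)\le m(\tau)+\omega$. Steps 1 and 2 concern arbitrary good sequences with $\tau\to\infty$, so their estimates are uniform. By Eq. (5), $\varphi\to\varphi^*$. Let $u,w,v,Y$ belong to $\tilde f$, where $f=\rho\varphi$.

**Step 1: uniform integrability.** For $\varepsilon\le\sigma\le1$, let $S_\sigma$ be the set where $A_{\tilde f/\rho}$ has an eigenvalue at most $\sigma$. Adding $\sigma\rho\varphi_0$ to $\tilde f$ preserves $u$ and increases neither $w$ nor $v$. On $S_\sigma$, it divides $v$ by at least $\sqrt3$. The new energy is at least $m(\tau)$, so Eq. (4) gives
$$\int_{S_\sigma}v\,\frac{\Lambda(h+w)}{\Lambda(h)}\,dS\le C(\sigma+\omega).$$
The set $\{w<-h/2\}$ has measure at most $Ca/\ell_U(h/2)\le\rho^{-c}$, and $v\le C\tau^k$. Hence $\int_{v\ge z}v\le C(z^{-2/k}+\omega)$ for large $z$. This integral vanishes for $z>C\tau^k$. Integrating against $dz/z$ gives
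$$\int_{v\ge z}v\log v\,dS\le Cz^{-2/k}\log z+C\omega\log\tau .$$
So $v(1+|\log v|)$ converges in $L^1$, and Lemma 11 applies to good sequences.

**Step 2: change of scale.** Fix $\delta>0$. Approximating $\log(p/\min(v^*,z))$ for a large $z$, choose $u_0\in H$ with $\int_S(pe^{-u_0}+v^*u_0)\,dS\le Y^*+\delta$. For $s\in[1,2]$ and $\theta=e^{-s}$, define
$$T_s\varphi=\varphi+\varepsilon\varphi_0+\frac{(h_{\tau-s}-\theta h_\tau)\chi+(1-\theta)u_0}{\theta\rho}.$$
Then $\|T_s\varphi-\varphi\|=O(\varepsilon)$ and $\|\partial_sT_s\varphi\|=O(\tau/\rho)$.

The function $\theta\rho\,T_s\varphi$ is prepared at scale $\theta\rho$. It differs from $\theta\tilde f$ by $O(\tau)$ in $C^3$. By Lemma 8, uniformly on $S$, its quantities are
$$u^\dagger=\theta u+(1-\theta)u_0,\qquad w^\dagger=\theta(w+o(1))+(1-\theta)u_0,\qquad v^\dagger=(1+o(\varepsilon))v .$$
We use two comparisons, uniform in $u,w\in\mathbb R$:
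$$U_{\tau-s}(u)\le(1+o(1))U_\tau(u),$$
$$|W_{\tau-s}(w+o(1))-W_\tau(w)|\le o(1)\,(1+|w|+|W_\tau(w)|).$$
The first follows from $\ell_U(z-\Delta)\le e^\Delta\ell_U(z)$ for $\Delta\ge0$, together with $a\omega\sim e^{-h}$. For the second, $\Lambda'$ is increasing and asymptotic to a positive power. A bounded shift of $z$ therefore changes $\Lambda'(z)$ by $o(\Lambda'(z)+\Lambda'(h))$, uniformly in $z$, and we integrate this bound.

Convexity of $U_{\tau-s}$ and $W_{\tau-s}$, with Eq. (9) to control the errors, now gives
$$Y^\dagger\le\theta Y+(1-\theta)(Y^*+\delta)+o(1+|Y|).$$
We have $1-\theta>0.6$, $Y\ge Y^*-o(1)$ and $\omega_{\tau-s}\sim\omega$. Applying Eq. (8) at both scales gives, for large $\tau$,
$$E_{\tau-s}(T_s\varphi)\le E_\tau(\varphi)-\tfrac12\omega|Y-Y^*|+2\delta\omega . \tag{11}$$

**Step 3: the flow is usually good.** Let $\varphi^\circ_\tau$ minimize $E_\tau$. Eq. (11) for this minimizer, and strong convexity, give
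$$m(\tau-s)\le m(\tau)+2\delta\omega,\qquad\|\varphi^\circ_\tau-\varphi^\circ_{\tau-1}\|^2\le2\big(m(\tau)-m(\tau-1)\big)+C\delta\omega . \tag{12}$$
Put $d(\tau)=E_\tau(\varphi_\tau)-m(\tau)\ge0$ and $B_j=\|\varphi_j-\varphi^\circ_{j+1}\|^2$.

For $\tau\in[j,j+1]$, use $\psi_\tau=T_{j+2-\tau}\varphi^\circ_{j+2}$ in Eq. (6). By Eqs. (11) and (12),
$$E_\tau(\psi_\tau)-m(\tau)\le m(j+2)-m(j-1)+C\delta/j .$$
Multiply Eq. (6) by $e^{\tau-j}$ and integrate. At the endpoints, replace $\psi_\tau$ by $\varphi^\circ_{j+2}$ at a cost $O(j^{-2})$. Then use $e/2>1$ and
$$\tfrac12\|\varphi_j-\varphi^\circ_{j+2}\|^2\le B_j+\|\varphi^\circ_{j+1}-\varphi^\circ_{j+2}\|^2 .$$
The result is
$$\int_j^{j+1}d\le B_j-B_{j+1}+2\big(m(j+2)-m(j+1)\big)+(e-1)\big(m(j+2)-m(j-1)\big)+\frac{C\delta}j .$$
Sum over $T\le j<2T$. The differences telescope, $B_j\to0$, and $m$ converges. Since $\delta$ is arbitrary, $\int_T^{2T}d\to0$. As $\omega\asymp1/T$ on $[T,2T]$, the flow is good outside a subset of length $o(T)$.

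**Step 4: conclusion.** At good times, Eq. (11) with $s=1$ gives
$$\tfrac12\omega|Y-Y^*|\le d(\tau)+m(\tau)-m(\tau-1)+2\delta\omega .$$
By Eq. (12), the right side is nonnegative at all large times. Its integral over $[T,2T]$ is at most $o(1)+C\delta$. So the integral of $|Y-Y^*|$ over the good times in $[T,2T]$ is $o(T)$.

A diagonal choice gives a set of $\tau$ of density one along which the flow is good and $Y\to Y^*$. Lemma 11 applies along this set. Finally, $d\tau/d\log t\to1/(2+\gamma)$, so the corresponding times $t$ have logarithmic density one. ∎

## Appendix C. Proof of Theorems 3 and 6

### C.1 Theorem 3

By Theorem 1, $-\nabla^2f_t\succeq c\rho I$ on balls of a fixed small radius $r$ around the data points. By Eq. (7), the ball around $x$ has mass $(1+o(1))\kappa p(x)$, and this mass concentrates at $x$. It remains to show that $\Omega=\{\operatorname{dist}(\cdot,S)\ge r\}$ has mass $o(\kappa)$.

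Pair Eq. (1) with $\varphi_0$. The up force drops out, and Theorem 1 gives
$$\int_{\mathcal X}\operatorname{dist}(X,S)^2M^D(f_t)\,dX\le\langle\partial_tf_t,\varphi_0\rangle\le Ca/\rho . \tag{13}$$
Let $D=\max_\Omega f_t$. Since $e^s=M^D(s)/M^U(s)$, the mass of $\Omega$ is at most $C(a/\rho)e^{\beta D_+}$. This suffices if $D\le0$.

Suppose that $D>0$. On the inner boundary of $\Omega$ we have $f_t\le-c\rho$, so $D$ is attained at a local maximum of $f_t$ in $\mathcal X$. Near this point, $f_t\ge D-C$ on a set of volume at least $c\rho^{-q}$, for the following values of $q$.

- For any convex body, the Lipschitz bound gives $q=n$.
- For a $C^2$ boundary we can take $q=(n+1)/2$. At an interior maximum the gradient vanishes, and we use a ball of radius $\rho^{-1/2}$. At a boundary maximum the gradient is normal, and we use a cap of depth $1/\rho$ in an interior tangent ball.

Under either hypothesis of the theorem, $\beta(q-n/2)<1$. Eq. (13) gives $e^{(1-\beta)D}\le Ca\rho^{q-1}$. For $\beta=1$ the right side tends to zero, which is a contradiction. For $\beta<1$, the mass of $\Omega$ is at most $C\rho^{(\beta(q-n/2)-1)/(1-\beta)}\to0$. ∎

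### C.2 Theorem 6

Let $S$ be finite. The cut is eventually inactive on the balls above. By Eq. (13), the cut mass of $\Omega$ is at most $Ca/(\rho M^U(h+C_0))=O(\tau/\rho)=o(\kappa)$.

Now let $\beta<1$. Pass to a subsequence along which Eq. (7) holds for almost every $x$. On a fixed tubular neighborhood use the coordinates $X=x+z/\sqrt\rho$, and put $\Pi=\log(p/v^*)-\frac12z^TA_{\varphi^*}z$.

In these coordinates, the density of $\ell_D(f_t)\,dX/a$ converges almost everywhere to $\beta(1-\beta)^{k/2}e^{(1-\beta)\Pi}$, whose integral is $\beta J^*$. By Fatou's lemma, the up loss divided by $a$ has lower limit at least $(1-\beta)J^*$. The total tends to $J^*$. Hence this density converges in $L^1$, and the down loss outside the tube is $o(a)$.

On $\{f_t\ge0\}$, the cut density is at most $C\ell_D(f_t)/a$. The set $\{f_t<0\}$ has vanishing model mass, because $L(f_t)\to0$ forces $f_t\to-\infty$ in Lebesgue measure. By generalized dominated convergence, the cut density converges in $L^1(dS\,dz)$ to $\kappa e^\Pi$, and its mass outside the tube vanishes. The integral of $\kappa e^\Pi$ over $z$ is $\kappa p$. ∎

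## Appendix D. Proof of Theorem 4

Rescaling the weights gives $R(cf)=|c|^\nu R(f)$. Placing two networks side by side gives $R(f_1+f_2)\le R(f_1)+R(f_2)$. The coordinatewise activation has its first three derivatives bounded on bounded subsets of $\ell^2$, uniformly in the width. By homogeneity, $\|f\|_{C^3}\le CR(f)^{1/\nu}$.

With one hidden layer, Taylor's formula shows that the $C^2$-closure of the class contains all smooth ridge functions, and hence all polynomials. A deeper class contains every shallower one, because $z$ is a linear combination of shifted $m$-th powers of $z$. So the class is a dense linear subspace of $C^2(\mathcal X)$.

In particular, the class interpolates arbitrary values and gradients on $S$, and so it contains a function $\chi$. To obtain $\varphi_0$, approximate $-\prod_{x\in S}|X-x|^2$ in $C^2$, correct the small values and gradients on $S$, and rescale. Lemmas 7, 8, 9 and 11 use no Hilbert structure, so they remain valid.

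Comparison with $\rho\varphi_0+h\chi$ gives $L(f_\lambda)+\lambda R(f_\lambda)\le Ca$. Hence $\|f_\lambda\|_{C^3}\le C\rho$. Pass to a subsequence with $f_\lambda/\rho\to\varphi$ in $C^2$. By Lemma 9, $v_\varphi$ is finite on $S$.

Choose $b\ge2$ with $b\nu\ge2$, and form $f^\dagger$ as in Eq. (10), with $v_\varphi$ in place of $v^*$. Near-minimality gives
$$L(f^\dagger)\ge L(f_\lambda)-\lambda R(f^\dagger-f_\lambda)-\lambda\ge L(f_\lambda)-O(a\tau^{-2}).$$
If $\beta<1$, then $L(f^\dagger)/a\to J(\varphi)$, and the equality case of Lemma 9 applies. If $\beta=1$, the argument of Appendix B.2 applies. In both cases Eq. (7) holds with $\varphi$ in place of $\varphi^*$, so $\hat p_\lambda/\kappa\to p$. This limit does not depend on the subsequence. ∎

## Appendix E. Proof of Theorem 5

Note that $n\ge3$. We use the kernel $e^{-|X-X'|^2/2}$. Its space $H$ consists of the functions $Fe^{-|X|^2/2}$, where $F=\sum_\alpha F_\alpha X^\alpha$ has finite squared norm $\sum_\alpha\alpha!F_\alpha^2$. Convergence in this norm implies locally uniform convergence of $F$ on $\mathbb C^n$.

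Write $X=(z,y)\in\mathbb R^2\times\mathbb R^{n-2}$, and identify the first factor with the complex plane. Let $S=\{(\delta e^{2\pi ij/5},0):0\le j<5\}$. Let $\varphi^\flat$ minimize $E$ among functions with zero values, zero gradients and $A_\varphi\succ0$ on $S$. This is the problem of Section 4 without the sign constraint.

### E.1 The Unconstrained Minimizer

By uniqueness, $\varphi^\flat$ is invariant under the symmetries of the pentagon and under orthogonal maps of $y$. Terms of degree above two in $y$ only add to the norm. So the unit-norm multiple of its factor $F$ has the form
$$F=\Phi(I_1,I_2)+|y|^2F_2(z),\qquad I_1=|z|^2,\quad I_2=\operatorname{Re}z^5 .$$
The polynomials $I_1,I_2$ generate the invariants of the pentagon. Their complexification is a proper surjective map of $\mathbb C^2$. Hence $\Phi$ is entire, and norm convergence of $F$ gives locally uniform convergence of $\Phi$ and its derivatives.

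Put $\Theta(s)=\Phi(s,s^{5/2})$, which is $C^2$ on $[0,\infty)$. The constraints read $\Theta(\delta^2)=\Theta'(\delta^2)=0$. Up to a common factor, the radial, tangential and transverse curvatures at a data point are
$$-4\delta^2\Theta''(\delta^2),\qquad25\delta^3\,\partial_2\Phi(\delta^2,\delta^5),\qquad-2F_2(\delta).$$
Among unit-norm functions with these constraints and positive curvatures, $F$ maximizes the product of the curvatures, with the last one counted $n-2$ times.

As $\delta\to0$, the five functionals $\Theta(\delta^2)$, $\Theta'(\delta^2)$, $\Theta''(\delta^2)$, $\partial_2\Phi(\delta^2,\delta^5)$ and $F_2(\delta)$ converge in dual norm. Their limits are represented by positive multiples of the orthogonal functions $1$, $I_1$, $I_1^2$, $I_2$ and $|y|^2$. The maximizer lies in the span of the five representers, and the limiting problem has a unique solution. Therefore, in norm,
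$$F\to F_0=-b_1|z|^4+b_2\operatorname{Re}z^5-b_3|y|^2,\qquad b_1,b_2,b_3>0 .$$

For small $\delta$, on a fixed neighborhood of the origin, we thus have $F_2<0$, $\partial_2\Phi>0$ and $\Theta''<0$. The first two inequalities give $F\le\Theta(|z|^2)$, with equality only on the five rays through $S$. The third gives $\Theta<0$ except at its double zero $\delta^2$. So $F<0$ on this neighborhood, except on $S$.

Put $r_0=b_1/b_2$. Then $F_0<0$ for $0<|X|<r_0$. At $r_0e_1$, the function $F_0$ vanishes and its gradient is a positive multiple of $e_1$.

### E.2 The Cube

Take a cube with main diagonal from $-r_0e_1/2$ to $r_0e_1$. It contains the origin in its interior. Apart from the corner $r_0e_1$, it lies in the open ball of radius $r_0$.

Translate it by $\mu e_1$, with $|\mu|$ small, to get a cube $\mathcal X$ with corner $X_c=(r_0+\mu)e_1$. Split $\mathcal X$ into a small cap $N=\mathcal X\cap\{X_1>r_0-r_1\}$ and the convex body $\mathcal X^\flat=\mathcal X\setminus N$.

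Choose $r_1$ small, and then $\delta$ small. Uniformly for small $|\mu|$, the function $\varphi^\flat$ has two properties:

1. It is negative on $\mathcal X^\flat\setminus S$.
2. On $N$, its derivative along every ray from $X_c$ is at most $-c$.

The value $\varphi^\flat(X_c)$ increases through zero at some small $\mu_0$. For any fixed $\sigma>0$, the function $\varphi^\flat+\sigma\varphi_0$ lies in $\mathcal C$ when $\mu$ is close to $\mu_0$. By strong convexity, $\varphi^*\to\varphi^\flat$ in $H$ as $\mu\downarrow\mu_0$.

Fix $\mu$ slightly above $\mu_0$. Then $\varphi^*$ also has properties 1 and 2, since it is $C^2$-close to $\varphi^\flat$ and has the same values and gradients on $S$. However, $\varphi^*\ne\varphi^\flat$, because $\varphi^\flat(X_c)>0$.

Finally, rescale space so that the cube has volume one. This changes the bandwidth and multiplies both minimizers by the same positive constant.

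### E.3 Proof of Theorem

Let $E_\tau^\flat$ be $E_\tau$ with the down loss restricted to $\mathcal X^\flat$. Appendix A does not use the volume of the domain. So Eq. (5), applied to $\mathcal X^\flat$, shows that the minimizer of $E_\tau^\flat$ tends to $\varphi^\flat$. By strong convexity, the distance from $\varphi_\tau$ to this minimizer is at most
$$\|\nabla E_\tau^\flat(\varphi_\tau)\|\le\|\varphi_\tau'\|+C\,\frac\rho a\int_NM^D(f_t)\,dX .$$
We know that $\varphi_\tau'\to0$ and $\varphi_\tau\to\varphi^*\ne\varphi^\flat$. Hence $\int_NM^D(f_t)\ge ca/\rho$ for all large $t$.

Put $D=f_t(X_c)$. By property 2 and Theorem 1, on $N$,
$$D-C\rho|X-X_c|\le f_t(X)\le D-c\rho|X-X_c| .$$
The lower bound gives $Z_t\ge c\rho^{-n}e^D$. The upper bound gives
$$ca\rho^{n-1}\le\int_0^\infty M^D(D-r)\,r^{n-1}dr\le\begin{cases}Ce^{(1-\beta)D_+},&\beta<1,\\ C(1+D_+)^n,&\beta=1.\end{cases}$$
For $\beta<1$, we have $a\asymp\rho^{-\beta n/2}$, so $Z_t\ge c\rho^{(\beta n-2)/(2-2\beta)}$. For $\beta=1$, we get $D\ge c\rho^{1/2-1/n}$. The stated bound follows from $\rho_t\ge ct^{2/(n+4)}$.

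The model mass near the data is $O(\kappa)$, as in the first paragraph of Appendix C.1. Outside any neighborhood of $S\cup\{X_c\}$, we have $f_t\le-c\rho$. Since $Z_t\to\infty$, the normalized model converges to the point mass at $X_c$. ∎

## References

M. Arjovsky and L. Bottou. Towards principled methods for training generative adversarial networks. *ICLR*, 2017.

H. Attouch. *Variational Convergence for Functions and Operators*. Pitman, 1984.

H. Brezis. *Opérateurs maximaux monotones et semi-groupes de contractions dans les espaces de Hilbert*. North-Holland, 1973.

J.-Y. Franceschi, E. de Bézenac, I. Ayed, M. Chen, S. Lamprier and P. Gallinari. A neural tangent kernel perspective of GANs. *ICML*, 2022.

J. Goldberger and O. Melamud. Self-normalization properties of language modeling. arXiv:1806.00913, 2018.

M. Gutmann and A. Hyvärinen. Noise-contrastive estimation of unnormalized statistical models, with applications to natural image statistics. *JMLR*, 13, 2012.

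C.-R. Hwang. Laplace's method revisited: weak convergence of probability measures. *Annals of Probability*, 8, 1980.

Z. Ji, M. Dudík, R. Schapire and M. Telgarsky. Gradient descent follows the regularization path for general losses. *COLT*, 2020.

D. Kopitkov and V. Indelman. General probabilistic surface optimization and log density estimation. arXiv:1903.10567, 2019.

H. Lee, C. Pabbaraju, A. Sevekari and A. Risteski. Pitfalls of Gaussians as a noise distribution in NCE. *ICLR*, 2023.

B. Liu, E. Rosenfeld, P. Ravikumar and A. Risteski. Analyzing and improving the optimization landscape of noise-contrastive estimation. *ICLR*, 2022.

G. Loaiza-Ganem, B. Ross, J. Cresswell and A. Caterini. Diagnosing and fixing manifold overfitting in deep generative models. *TMLR*, 2022.

G. Micaletto. Finite-sample bounds for estimating normalizing constants by classification. arXiv:2610.17403, 2026.

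A. Mnih and Y. W. Teh. A fast and simple algorithm for training neural probabilistic language models. *ICML*, 2012.

M. Pihlaja, M. Gutmann and A. Hyvärinen. A family of computationally efficient and simple estimators for unnormalized statistical models. *UAI*, 2010.

J. J. Ryu, A. Shah and G. Wornell. A unified view on learning unnormalized distributions via noise-contrastive estimation. arXiv:2409.18209, 2024.

D. Soudry, E. Hoffer, M. S. Nacson, S. Gunasekar and N. Srebro. The implicit bias of gradient descent on separable data. *JMLR*, 19, 2018.

M. Struwe. The existence of surfaces of constant mean curvature with free boundaries. *Acta Mathematica*, 160, 1988.

M. Uehara, T. Matsuda and F. Komaki. Analysis of noise contrastive estimation from the perspective of asymptotic variance. arXiv:1808.07983, 2018.

H. Yang and W. E. Generalization and memorization: the bias potential model. *Mathematical and Scientific Machine Learning*, 2021.
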